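# A TWO-STATE CLOSURE FOR DOUBLING: QUADRATIC CONVERGENCE WITH ENTRYWISE ACCURACY THROUGH THE CRITICAL CASE OF IRREDUCIBLE M-MATRIX RICCATI EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating-directional doubling algorithm (ADDA) for an M-matrix algebraic Riccati equation preserves entrywise relative accuracy, but it slows to linear convergence as the equation becomes critical. We remove this slowdown for equations whose coefficient M-matrix, singular or not, is irreducible and given by a triplet representation. At every step, the error of ADDA is enclosed entrywise between two computable multiples of a rank-one matrix, which is obtained from one scalar quadratic equation. The logarithm $g_k$ of the ratio of the two bounds is majorized by a sequence that converges quadratically to zero, uniformly in the distance to the critical case, although not uniformly in the distance to reducibility. The corrected iterates have a convergence factor strictly smaller than that of ADDA. For a coefficient matrix of order $N$, their entrywise relative rounding error after $k$ steps is $O(N^4 2^k\mathbf u)$, with an absolute constant. Only one subtraction in the computation of an iterate can suffer severe cancellation. We also prove that such cancellation is necessary for speed: on a fixed class of equations of any order $N\ge3$, every algorithm with bounded cancellation needs $\Omega(\log(1/\varepsilon))$ operations to reach accuracy $\varepsilon$, whereas ours needs $O(\log\log(1/\varepsilon))$.

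**Key words.** matrix Riccati equation, M-matrix, doubling algorithm, critical case, entrywise accuracy, projective metric, cancellation

**AMS subject classifications.** 15A24, 65F45, 65G50, 68Q17

## 1. Introduction

We consider the *M-matrix algebraic Riccati equation* (MARE)

$$XDX-AX-XB+C=0,\tag{1.1}$$

whose coefficients form the M-matrix

$$W=\begin{pmatrix}B&-D\\-C&A\end{pmatrix},\qquad B\in\mathbb R^{m\times m},\quad A\in\mathbb R^{n\times n},\quad N=m+n.\tag{1.2}$$

Our standing assumption is the following.

> (1.3) $W$ is irreducible. It is given by a *triplet representation*: its off-diagonal entries, a vector $v>0$, and $w=Wv\ge0$.

Every irreducible M-matrix has such a representation, and in applications to fluid queues it is part of the data. Equation (1.1) has a minimal nonnegative solution $\Phi>0$, and the complementary equation $YCY-YA-BY+D=0$ has a minimal nonnegative solution $\Psi>0$ [7].

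Wang, Wang, and Li [18] introduced ADDA and showed that it is the best of the nonnegativity-preserving doubling algorithms that arise from bilinear transformations. It has two properties that users want together.

1. Its error after $k$ steps behaves like $r^{2^k}$ for some $r\le1$.
2. It works with matrices of constant sign, so tiny entries of $\Phi$ can be computed with relative accuracy [20].

However, $r=1$ in the *critical case*, where $B-D\Phi$ and $A-C\Psi$ are both singular. Convergence is then linear [4, 9], and it looks linear for many steps near that case.

Later work has improved the two properties separately. Nguyen and Poloni [15] and Xue and Li [19] removed the cancellations from the doubling step. The number of steps is unchanged, and the rounding error bound of [15] contains the factor $1/(1-r)$.

Shifting [10] and deflation [17] restore quadratic convergence when $W$ is singular, and the subspace shift [12] treats nearly critical equations. These methods give up the M-matrix structure, and we know of no entrywise error bound for them. The work closest to ours is the two-phase algorithm of Huang, Huang, Li, and Lin [11]. They showed that, for an exactly critical equation, the slowly converging part of the error has rank one and can be recovered separately. See also Guo [8] on the analogous phenomenon for null recurrent quasi-birth-and-death processes.

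We show that under (1.3) both properties can be had at once, without deciding whether the equation is singular, critical, or nearly so. We add a rank-one matrix $\Gamma_k$ to the ADDA iterate $X_k$ and call the resulting method *closed ADDA*. The main results are these.

1. For every $k\ge0$,
$$\vartheta_k^{-5}\Gamma_k\le\Phi-X_k\le\vartheta_k^{5}\Gamma_k,$$
where $\vartheta_k\ge1$ is computable (Theorem 3.2). Moreover, $\log\vartheta_k\le\eta_k$ for a sequence with $\eta_k\to0$ and $\eta_{k+1}\le\eta_k^2/4$ (Theorem 3.3).
2. The number of steps needed for entrywise accuracy $\varepsilon$ is at most about $\log_2\log(1/\varepsilon)$ plus a term that depends only on $N$, on the size of the data, and on how strongly $W$ is connected (Theorem 3.4). The convergence factor is strictly smaller than $r$ (Theorem 5.1).
3. Barring underflow and overflow, the entrywise relative rounding error after $k$ steps is $O(N^42^k\mathbf u)$, where $\mathbf u$ is the unit roundoff. No condition number appears (Theorem 4.1).
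4. For $N\ge3$, no algorithm that avoids cancellation can match this speed uniformly near the critical case, even with branching, square roots, and exact differences of the data (Theorem 6.1). The lower bound has the correct order in $\varepsilon$.

Reducible $W$ is not covered, and for nearly reducible $W$ the gain over ADDA may be small.

Section 2 collects three lemmas. Section 3 derives and analyzes the method, and section 4 treats rounding errors. Convergence factors are compared in section 5. The lower bound is proved in section 6. Section 7 works out examples, and section 8 concludes.

**Notation.** Inequalities between matrices are entrywise, $\mathbf 1$ is a vector of ones, and $\rho(\cdot)$ is the spectral radius. For nonnegative arrays, $\tilde M\approx_\theta M$ means
$$e^{-\theta}M\le\tilde M\le e^{\theta}M.$$
Sums preserve this relation, while products and quotients add the subscripts. Constants in $O(\cdot)$ are absolute unless stated otherwise.

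Replacing $W$ by $\operatorname{diag}(v)^{-1}W\operatorname{diag}(v)$ only scales the rows and columns of $\Phi$. We therefore take $v=\mathbf 1$, so that $w$ is the vector of row sums of $W$.

## 2. Preliminary results

For a square matrix $M>0$, define
$$\Delta(M)=\max_{i,j,k,l}\log\frac{M_{ik}M_{jl}}{M_{il}M_{jk}},\qquad \tau(M)=\tanh\frac{\Delta(M)}4<1.$$

**Lemma 2.1.** *Let $M,M'>0$ be square matrices of the same order.*

(a) $\Delta(MM')\le\tau(M)\Delta(M')$ *and* $\tau(MM')\le\tau(M)\tau(M')$.

(b) *If $a=M\mathbf 1$ and $b=M^{\mathrm T}\mathbf 1/(\mathbf 1^{\mathrm T}M\mathbf 1)$, then $M\approx_{\Delta(M)}ab^{\mathrm T}$.*

*Proof.* Item (a) is Birkhoff's contraction theorem; see [16, Chapter 3].

For (b), normalize two rows of $M$ to have sum 1. The largest ratio of corresponding entries is at least 1, the smallest is at most 1, and their quotient is at most $e^{\Delta(M)}$. Hence the two normalized rows are related by $\approx_{\Delta(M)}$. The claim follows because $b^{\mathrm T}$ is a convex combination of the normalized rows. ∎

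**Lemma 2.2** (see [1, 2, 13]). *Let $M$ be a nonsingular M-matrix of order $p$ with nonnegative row sums. Take as its data these row sums and the moduli of its off-diagonal entries.*

(a) *If the data of $\tilde M$ and $M$ are related by $\approx_\theta$, then $\tilde M^{-1}\approx_{(2p-1)\theta}M^{-1}$.*

(b) *Given these data and $b\ge0$, the GTH-like algorithm computes $\hat x\approx_{O(p^3\mathbf u)}M^{-1}b$ without subtractions.*

Item (a) holds because the determinant and the cofactors of $M$ are homogeneous polynomials in the data, of degrees $p$ and $p-1$, with nonnegative coefficients. Item (b) follows by applying (a) at each elimination step.

We use (a) in the following form. Suppose that an absorbing Markov chain with $p$ transient states moves with probabilities proportional to given weights. A change of the weights by $\approx_\theta$ then changes all absorption probabilities by $\approx_{2p\theta}$.

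The third lemma concerns a scalar equation. For $x,y>0$ and $s\ge0$, let
$$\varphi(x,y,s)=\frac{2x}{x+y+s+\sqrt{(x-y)^2+s(2x+2y+s)}}.\tag{2.1}$$
This is the smaller root of
$$yt^2-(x+y+s)t+x=0.\tag{2.2}$$

**Lemma 2.3.** *The function $\varphi$ is continuous and homogeneous of degree $0$.*

(a) $\varphi\le\min\{1,x/y\}$, *and the inequality is strict if $s>0$. Also, $x/(x+y+s)\le\varphi\le2x/(x+y+s)$.*

(b) *$\varphi$ is nondecreasing in $x$ and nonincreasing in $y$ and $s$. For $\lambda\ge1$, $\varphi(\lambda x,y,s)\le\lambda\varphi(x,y,s)$.*

(c) *If $(\tilde x,\tilde y,\tilde s)\approx_\theta(x,y,s)$, then $\varphi(\tilde x,\tilde y,\tilde s)\approx_{2\theta}\varphi(x,y,s)$.*

*Proof.* The left-hand side of (2.2) equals $(1-t)(x-yt)-st$. It is positive at $t=0$ and equals $-st$ at $t=\min\{1,x/y\}$. This gives the first claim in (a). The second is immediate from (2.1).

For $s>0$, put $J=x/\varphi-y\varphi>0$. Implicit differentiation gives
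$$\varphi_x=\frac{1-\varphi}J,\qquad\varphi_y=-\frac{\varphi(1-\varphi)}J,\qquad\varphi_s=-\frac{\varphi}J.$$
Since $y\varphi\le x$,
$$\frac{x\varphi_x}{\varphi}=\frac{x(1-\varphi)}{x-y\varphi^2}\le1.$$
This proves (b) for $s>0$, and continuity gives it for $s=0$. Finally,
$$\varphi(\tilde x,\tilde y,\tilde s)\le\varphi(e^\theta x,e^{-\theta}y,e^{-\theta}s)=\varphi(e^{2\theta}x,y,s)\le e^{2\theta}\varphi(x,y,s).$$
Exchanging the two triples completes the proof of (c). ∎

Thus $\varphi$ is well conditioned in $(x,y,s)$, even at the double root $x=y$, $s=0$.

## 3. Closed ADDA

### 3.1. Framework

We write ADDA in the substochastic normalization of [15, 19]. Choose
$$\alpha\ge\alpha_{\rm opt}=\max_iA_{ii},\qquad\beta\ge\beta_{\rm opt}=\max_jB_{jj}.\tag{3.1}$$
Put $\Omega=\operatorname{diag}(\alpha I_m,\beta I_n)$ and $\Omega'=\operatorname{diag}(\beta I_m,\alpha I_n)$, and set
$$P_0=\Omega(W+\Omega)^{-1}(\Omega'-W)\Omega'^{-1},\qquad d_0=\Big(\frac1\alpha+\frac1\beta\Big)\Omega(W+\Omega)^{-1}w.\tag{3.2}$$

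Irreducibility implies that $(W+\Omega)^{-1}>0$ and that $\Omega'-W\ge0$ has no zero column. Hence $P_0>0$. The identity $\Omega^{-1}+\Omega'^{-1}=(1/\alpha+1/\beta)I$ gives $P_0\mathbf 1+d_0=\mathbf 1$.

Given $P_k>0$ and $d_k\ge0$, write
$$P_k=\begin{pmatrix}E_k&Y_k\\X_k&F_k\end{pmatrix}=T_k+K_k,\qquad T_k=\operatorname{diag}(E_k,F_k),\qquad\Lambda_k=\operatorname{diag}(P_k\mathbf 1+d_k).$$
One doubling step is
$$Q_k=(\Lambda_k-K_k)^{-1}T_k,\qquad g_k=(\Lambda_k-K_k)^{-1}d_k,\tag{3.3a}$$
$$P_{k+1}=K_k+T_kQ_k,\qquad d_{k+1}=d_k+T_kg_k.\tag{3.3b}$$

The M-matrix $\Lambda_k-K_k$ is irreducible and has the positive row sums $T_k\mathbf 1+d_k$. It follows that
$$Q_k>0,\qquad Q_k\mathbf 1+g_k=\mathbf 1,\qquad P_{k+1}>0,\qquad\Lambda_{k+1}=\Lambda_k.$$
In exact arithmetic $\Lambda_k=I$. We keep $\Lambda_k$ in the formulas for use in section 4.

When $\Lambda_k=I$, (3.3) is the iteration [18, (3.13)]. In particular,
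$$E_{k+1}=E_k(I-Y_kX_k)^{-1}E_k,\qquad F_{k+1}=F_k(I-X_kY_k)^{-1}F_k.\tag{3.4}$$
Our $E_0$ and $F_0$ are those of [18] multiplied by $-\alpha/\beta$ and $-\beta/\alpha$, which does not affect $X_k$ or $Y_k$. Therefore $X_k$ increases to $\Phi$ and $Y_k$ increases to $\Psi$. See [18, Theorems 3.3 and 3.4], and [4, 9] for the critical case.

Doubling has a known interpretation in terms of stacked layers; see, for example, [3]. We need it in the following form. A pair $(P,d)$ with $P>0$ and $d\ge0$ defines a Markov chain on states $(h,i)$, where $h\in\mathbb Z$ is a *layer* and $i\in\{1,\dots,N\}$ is a *phase*. From $(h,i)$ the chain moves

- to $(h-1,j)$ with weight $P_{ij}$, for $j\le m$;
- to $(h+1,j)$ with weight $P_{ij}$, for $j>m$;
- to an absorbing state $\dagger$ with weight $d_i$.

The *stack of $L$ layers* is this chain stopped on reaching layer $0$, layer $L+1$, or $\dagger$. Its *entrance states* are $(L,i)$ for $i\le m$ and $(1,i)$ for $i>m$.

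**Lemma 3.1.** *Start (3.3) from any pair $(P_0,d_0)$ with $P_0>0$ and $d_0\ge0$, and let $L=2^k$.*

(a) *The rows of $\Lambda_0^{-1}(P_k,d_k)$ are the probabilities of leaving the stack of $L$ layers in each phase, or by $\dagger$, from its entrance states.*

(b) *The rows of $(Q_k,g_k)$ are the same probabilities for the stack of $2L$ layers, from the middle states $(L,i)$, $i\le m$, and $(L+1,i)$, $i>m$.*

*Proof.* Scaling the rows of $(P_0,d_0)$ scales those of $(P_k,d_k)$ in the same way and leaves $(Q_k,g_k)$ unchanged. So assume $\Lambda_0=I$. Item (a) for $k=0$ is the definition of the chain.

Suppose that (a) holds for $k$. From a middle state, the chain enters one half of the double stack. It then returns to the middle according to $K_k$, leaves according to $T_k$, or is absorbed according to $d_k$. The probabilities in (b) therefore solve $Q=T_k+K_kQ$ and $g=d_k+K_kg$, which is (3.3a).

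From an entrance state of the double stack, the chain is turned back by the first half, is absorbed in it, or reaches the middle. This gives (3.3b) and proves (a) for $k+1$. ∎

Letting $L\to\infty$ shows that $\Phi$ lists the probabilities of reaching layer $0$ in each phase, starting from the states $(1,i)$ with $i>m$. This holds for the chain of every pair $(P_k,d_k)$, since doubling from any of them has the same limit.

We can now define the correction. Omitting the index $k$, put
$$a_1=E\mathbf 1,\quad b_1=\frac{E^{\mathrm T}\mathbf 1}{\mathbf 1^{\mathrm T}E\mathbf 1},\qquad a_2=F\mathbf 1,\quad b_2=\frac{F^{\mathrm T}\mathbf 1}{\mathbf 1^{\mathrm T}F\mathbf 1}.\tag{3.5}$$
Partition $Q=(Q_{ij})$ and $g=(g^{(i)})$ conformally with $W$. For $i,j\in\{1,2\}$, set
$$p_{ij}=b_i^{\mathrm T}Q_{ij}\mathbf 1,\qquad\delta_i=b_i^{\mathrm T}g^{(i)},\qquad s=p_{22}\delta_1+p_{11}\delta_2+\delta_1\delta_2.\tag{3.6}$$
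Then $p_{ij}>0$ and $p_{i1}+p_{i2}+\delta_i=1$, so these numbers describe a chain with two states. The *two-state closure* is
$$\Gamma_k=\varphi(p_{21},p_{12},s)\,a_2b_1^{\mathrm T},\qquad Z_k=X_k+\Gamma_k.\tag{3.7}$$
Finally, let $\vartheta_k\ge1$ be the smallest number such that
$$\vartheta_k^{-1}a_1b_1^{\mathrm T}\le E\le\vartheta_ka_1b_1^{\mathrm T},\qquad\vartheta_k^{-1}a_2b_2^{\mathrm T}\le F\le\vartheta_ka_2b_2^{\mathrm T}.\tag{3.8}$$

Three questions remain.

1. How well does $\Gamma_k$ approximate $\Phi-X_k$?
2. How fast does $\vartheta_k$ approach 1?
3. What is lost in the subtraction $p_{21}-p_{12}$ required by (2.1)?

We answer the first two next, and the third in section 4.

### 3.2. Analysis

Near the critical case, the chain makes arbitrarily many moves before it returns to layer $0$. Comparing the probabilities of individual paths would lose a factor $\vartheta_k$ at each move. The following theorem loses a fixed power of $\vartheta_k$ in total.

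**Theorem 3.2.** *Assume (1.3) and (3.1). For all $k\ge0$,*
$$\vartheta_k^{-5}\Gamma_k\le\Phi-X_k\le\vartheta_k^5\Gamma_k.\tag{3.9}$$

*Proof.* Fix $k$ and omit it. Run the chain of $(P,d)$ from $(1,m+i)$, and stop it at layer $0$ or at $\dagger$.

*Step 1: crossings.* Call a move a *crossing of type 1* if it uses an entry of $E$, and a *crossing of type 2* if it uses an entry of $F$. Moves that use $X$ or $Y$ are *reflections*. The *depth* is the number of crossings of type 2 minus the number of crossings of type 1.

At depth $h$ the chain is either in layer $h$ with a phase at most $m$, or in layer $h+1$ with a phase greater than $m$. Reflections exchange these two situations.

A reflection on the first move accounts for the part $X$ of $\Phi$. With probability $(a_2)_i$, the first move is instead a crossing of type 2. Condition on this event. The chain then reaches layer $0$ exactly when the depth returns to $0$, which can happen only by a crossing of type 1. Let $\pi$ be the conditional probability of this return.

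*Step 2: conditional probabilities.* Let $\mathcal F_\nu$ record the outcomes of the first $\nu$ moves that are not reflections, each being type 1, type 2, or $\dagger$. It records none of the phases.

Given the whole history up to a crossing, and given that the move is a crossing, the arrival phase is distributed as a normalized row of $E$ or of $F$. Given only $\mathcal F_\nu$, with last outcome a crossing of type $c$, its distribution is a convex combination of such rows. By (3.8), this distribution lies between $\vartheta^{-1}b_c$ and $\vartheta b_c$.

Apply this to the crossing that reaches layer $0$, and sum over $\nu$. We obtain
$$\vartheta^{-1}\pi\,(a_2)_i(b_1)_j\le(\Phi-X)_{ij}\le\vartheta\,\pi\,(a_2)_i(b_1)_j.\tag{3.10}$$

Next, suppose that the chain has not stopped. By Lemma 3.1(b) for the present pair with $L=1$, the entries of $Q_{c1}\mathbf 1$, $Q_{c2}\mathbf 1$, and $g^{(c)}$ are the probabilities of the next outcome from each arrival phase. The conditional probabilities $p'_{c1},p'_{c2},\delta'_c$ of that outcome, given $\mathcal F_\nu$, therefore sum to 1 and satisfy
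$$\vartheta^{-1}(p_{c1},p_{c2},\delta_c)\le(p'_{c1},p'_{c2},\delta'_c)\le\vartheta\,(p_{c1},p_{c2},\delta_c).\tag{3.11}$$

Write $\varphi_*=\varphi(p_{21},p_{12},s)$. By (3.10), it remains to prove that $\vartheta^{-4}\varphi_*\le\pi\le\vartheta^4\varphi_*$.

*Step 3: a test function.* Take any weights $q_{ij}>0$ and $\epsilon_i\ge0$, for $i,j\in\{1,2\}$. Put
$$\lambda_i=q_{i1}+q_{i2}+\epsilon_i,\qquad s_q=q_{22}\epsilon_1+q_{11}\epsilon_2+\epsilon_1\epsilon_2,$$
$$t=\varphi(q_{21}\lambda_1,\;q_{12}\lambda_2,\;s_q),\qquad z=\frac{q_{11}}{\lambda_1-q_{12}t}.$$
Then $0<t,z\le1$, and both are less than 1 if $\epsilon_1>0$. We claim that
$$q_{11}(1-z)=q_{12}z(1-t)+\epsilon_1z,\qquad q_{21}(1-t)=q_{22}t(1-z)+\epsilon_2t.\tag{3.12}$$

The first equation is the definition of $z$. The second is equivalent to $t(\lambda_2-q_{22}z)=q_{21}$. After substituting for $z$, it becomes
$$q_{12}\lambda_2t^2-(\lambda_1\lambda_2-q_{11}q_{22}+q_{12}q_{21})\,t+q_{21}\lambda_1=0.$$
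Since $(\lambda_1-q_{12})(\lambda_2-q_{21})=q_{11}q_{22}+s_q$, the expression in parentheses equals $q_{21}\lambda_1+q_{12}\lambda_2+s_q$. So this is equation (2.2) for $t$, and (3.12) holds.

Define an $\mathcal F_\nu$-adapted process by
$$V_\nu=\begin{cases}z^h&\text{after a crossing of type 1 to depth }h,\\ tz^{h-1}&\text{after a crossing of type 2 to depth }h,\\0&\text{after absorption in }\dagger,\end{cases}$$
and freeze it when the chain stops. It takes values in $[0,1]$, starts at $t$, and equals 1 on return. At depth $h\ge1$, its conditional expected increment is $z^{h-1}$ times
$$p'_{11}(1-z)-p'_{12}z(1-t)-\delta'_1z\qquad\text{or}\qquad p'_{21}(1-t)-p'_{22}t(1-z)-\delta'_2t,\tag{3.13}$$
according to the type of the last crossing.

*Step 4: the upper bound.* Choose $q_{c1}=\vartheta^2p_{c1}$, $q_{c2}=p_{c2}$, and $\epsilon_c=\delta_c$. By (3.11),
$$p'_{c1}\le\vartheta^{-1}q_{c1},\qquad p'_{c2}\ge\vartheta^{-1}q_{c2},\qquad\delta'_c\ge\vartheta^{-1}\epsilon_c.$$
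By (3.12), both expressions in (3.13) are then nonpositive. Thus $V_\nu$ is a nonnegative supermartingale, and $\pi\le t$.

Since $1\le\lambda_c\le\vartheta^2$, we have $q_{21}\lambda_1\le\vartheta^4p_{21}$, $q_{12}\lambda_2\ge p_{12}$, and $s_q\ge s$. Lemma 2.3(b) gives $t\le\vartheta^4\varphi_*$.

*Step 5: the lower bound.* Choose $q_{c1}=\vartheta^{-2}p_{c1}$, $q_{c2}=p_{c2}$, and $\epsilon_c=\delta_c+\epsilon$, where $\epsilon>0$. Now
$$p'_{c1}\ge\vartheta q_{c1},\qquad p'_{c2}\le\vartheta q_{c2},\qquad\delta'_c\le\vartheta\epsilon_c.$$
So $V_\nu$ is a bounded submartingale, and it converges almost surely.

Every crossing multiplies $V_\nu$ by one of $t^{\pm1},z^{\pm1}$, and $t,z<1$. On the event that the chain never stops, the limit must therefore be $0$. Hence $\pi=\mathbb E\lim V_\nu\ge t$.

Let $\epsilon\to0$. In the limit $\vartheta^{-2}\le\lambda_c\le1$, so $q_{21}\lambda_1\ge\vartheta^{-4}p_{21}$, $q_{12}\lambda_2\le p_{12}$, and $s_q\le s$. Lemma 2.3(b) gives $\pi\ge\vartheta^{-4}\varphi_*$. ∎

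Exchanging the two blocks gives the same enclosure for $\Psi-Y_k$, with $\varphi(p_{12},p_{21},s)\,a_1b_2^{\mathrm T}$ in place of $\Gamma_k$.

We turn to the second question. Put
$$\eta_k=\max\{\Delta(E_k),\Delta(F_k)\},\qquad\tau_k=\tanh(\eta_k/4).$$

**Theorem 3.3.** *Assume (1.3) and (3.1). Then $\log\vartheta_k\le\eta_k$, and*
$$\eta_{k+1}\le\frac{\eta_k^2}4,\qquad\eta_k\le\eta_0\,\tau_0^{\,2^k-1},\qquad\tau_0<1.\tag{3.14}$$
*Moreover,*
$$Z_k\approx_{5\eta_k}\Phi,\qquad|Z_k-\Phi|\le(e^{5\eta_k}-1)(\Phi-X_k).\tag{3.15}$$

*Proof.* The bound on $\vartheta_k$ is Lemma 2.1(b). The middle factors in (3.4) are positive, so Lemma 2.1(a) gives $\eta_{k+1}\le\tau_k\eta_k$ and $\tau_{k+1}\le\tau_k^2$. Together with $\tau_k\le\eta_k/4$, these imply (3.14). The relations (3.15) follow from (3.9). ∎

The matrices $(I-Y_kX_k)^{-1}$ blow up in the critical case. This has no effect on (3.14), because the proof uses only their positivity.

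To make the uniformity explicit, let $\mathcal W(\kappa,\ell)$ be the set of matrices (1.2) with the following properties:

- the off-diagonal entries lie in $[-\kappa,0]$;
- the row sums lie in $[0,\kappa]$;
- any index is joined to any other by a directed path of at most $\ell$ off-diagonal entries of modulus at least 1.

Every $W$ satisfying (1.3), normalized so that $v=\mathbf 1$, has a positive multiple in such a class. The definition places no restriction on the distance to singularity or to the critical case.

**Theorem 3.4.** *Let $W\in\mathcal W(\kappa,\ell)$, and suppose that $\alpha_{\rm opt}\le\alpha\le3\alpha_{\rm opt}$ and $\beta_{\rm opt}\le\beta\le3\beta_{\rm opt}$. Put $\gamma=(4N\kappa)^\ell$. For $0<\varepsilon<1$, we have $5\eta_k\le\varepsilon$, and hence $Z_k\approx_\varepsilon\Phi$, as soon as*
$$k\ge\log_2\gamma+\log_2\log\frac{10\log\gamma}{\varepsilon}.\tag{3.16}$$

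*Proof.* Let $z$ be a column of $(W+\Omega)^{-1}(\Omega'-W)$. Then $z>0$ and $(W+\Omega)z\ge0$. For $j\ne i$, it follows that
$$4N\kappa\,z_i\ge(W_{ii}+\Omega_{ii})z_i\ge|W_{ij}|z_j.$$
Following paths gives $\max_iz_i\le\gamma\min_iz_i$.

Diagonal scalings do not change $\Delta$, so $\eta_0\le\Delta(P_0)\le2\log\gamma$. Consequently,
$$\tau_0\le\frac{\gamma-1}{\gamma+1}\le e^{-2/\gamma}.$$
For $k\ge1$, (3.14) now gives $\eta_k\le2e^{-2^k/\gamma}\log\gamma$. This is at most $\varepsilon/5$ under (3.16). ∎

### 3.3. The algorithm

**Algorithm 3.1.** Closed ADDA for (1.1) under (1.3), with tolerance $\varepsilon$.

1. Set $\alpha=2\alpha_{\rm opt}$ and $\beta=2\beta_{\rm opt}$.
2. Compute $P_0$ and $d_0$ by (3.2). Use the GTH-like algorithm with the row sums $w+\Omega\mathbf 1$.
3. For $k=0,1,2,\dots$
4. &emsp; Compute $Q_k$ and $g_k$ by (3.3a). Use the GTH-like algorithm with the row sums $T_k\mathbf 1+d_k$.
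5. &emsp; Compute $\Gamma_k$ and $\vartheta_k$ by (3.5)–(3.8) and (2.1).
6. &emsp; If $X_k+\vartheta_k^5\Gamma_k\le(1+\varepsilon)(X_k+\vartheta_k^{-5}\Gamma_k)$, return $Z_k=X_k+\Gamma_k$.
7. &emsp; Compute $P_{k+1}$ and $d_{k+1}$ by (3.3b).
8. Enddo

*Remark 3.1.* Lines 4 and 7 form one step of ADDA, and lines 5 and 6 add $O(N^2)$ operations. Since $Z_k$ requires line 4, its cost lies between those of $X_k$ and $X_{k+1}$, up to these lower-order terms.

In exact arithmetic, the test in line 6 guarantees $|Z_k-\Phi|\le\varepsilon\Phi$. It therefore replaces the extrapolation-based stopping rule used in [18] by a rigorous one. The test is passed at the latest when $e^{10\eta_k}\le1+\varepsilon$.

The diagonal of $\Omega'-W$ requires $N$ subtractions. Each loses fewer than two bits because of the factor 2 in line 1. The only other subtraction needed for $Z_k$ is $p_{21}-p_{12}$.

## 4. Entrywise relative accuracy

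We use the standard model of floating point arithmetic, including square roots, without underflow or overflow. Hats denote computed quantities. The values of $\alpha$ and $\beta$ computed in line 1 are taken as the exact parameters.

**Theorem 4.1.** *Assume (1.3) and $N\mathbf u\le10^{-2}$. There is an absolute constant $c$ such that, with $\theta_k=cN^42^k\mathbf u$, the quantities computed by Algorithm 3.1 satisfy*
$$\hat Z_k\approx_{\theta_k+5\eta_k}\Phi,\tag{4.1}$$
$$e^{-\theta_k}\big(\hat X_k+\hat\vartheta_k^{-5}\hat\Gamma_k\big)\le\Phi\le e^{\theta_k}\big(\hat X_k+\hat\vartheta_k^{5}\hat\Gamma_k\big).\tag{4.2}$$

*Proof.* The diagonal of $W$ is computed as a sum of nonnegative data, with relative error $O(N\mathbf u)$. By line 1, the diagonal of $\Omega'-W$ also has relative error $O(N\mathbf u)$.

Let $\mathcal D$ denote the exact map (3.3), defined on all pairs with $P>0$ and $d\ge0$. By Lemma 2.2, there is $\theta=O(N^3\mathbf u)$ such that
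$$(\hat P_0,\hat d_0)\approx_\theta(P_0,d_0),\qquad(\hat P_j,\hat d_j)\approx_\theta\mathcal D(\hat P_{j-1},\hat d_{j-1}).\tag{4.3}$$
Likewise, $(\hat Q_k,\hat g_k)$ is within $\approx_\theta$ of the exact result of (3.3a) for the pair $(\hat P_k,\hat d_k)$.

For any pair, let $\mathcal H_i$ denote the four arrays $(P,d,Q,g)$ obtained from it after $i$ exact steps. By Lemma 3.1, these are absorption probabilities of chains with at most $2^{i+1}N$ transient states. The arrays $P$ and $d$ come from a chain with $2^iN$ transient states and are multiplied by the row sums of the starting pair. By Lemma 2.2(a), a change of the starting pair by $\approx_\theta$ changes $\mathcal H_i$ by $\approx_{2^{i+2}N\theta}$.

Apply this to (4.3), with $i=k-j$. For $1\le j\le k$,
$$\mathcal H_{k-j}(\hat P_j,\hat d_j)\approx_{2^{k-j+2}N\theta}\mathcal H_{k-j+1}(\hat P_{j-1},\hat d_{j-1}).$$
For $j=0$, the same relation holds with $\mathcal H_k(P_0,d_0)$ on the right. Adding the subscripts gives
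$$(\hat P_k,\hat d_k,\hat Q_k,\hat g_k)\approx_{\theta'}(P_k,d_k,Q_k,g_k),\qquad\theta'=(2^{k+3}N+1)\theta.$$

The quantities in (3.5), (3.6), and (3.8) are formed from these arrays by sums, maxima, and a bounded number of nested products and quotients. They are therefore accurate to within $\approx_{O(\theta')}$. Lemma 2.3(c) gives
$$\varphi(\hat p_{21},\hat p_{12},\hat s)\approx_{O(\theta')}\varphi(p_{21},p_{12},s).$$

It remains to evaluate (2.1) at the computed arguments. The difference $\hat p_{21}-\hat p_{12}$ of two floating point numbers is formed with relative error at most $\mathbf u$ and is then squared. All other operations act on nonnegative numbers. The evaluation thus adds an error $O(\mathbf u)$.

Hence $\hat X_k$, $\hat\Gamma_k$, and $\hat\vartheta_k$ are accurate to within $\approx_{O(\theta')}$. Theorems 3.2 and 3.3 complete the proof. ∎

The computed difference $\hat p_{21}-\hat p_{12}$ may share no digits with $p_{21}-p_{12}$. Lemma 2.3(c) is the reason that this does no harm.

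Taking $\varepsilon=\mathbf u$ in Theorem 3.4 gives the following.

**Corollary 4.2.** *Let $W\in\mathcal W(\kappa,\ell)$ and $N\mathbf u\le10^{-2}$. Let $k$ be the least integer satisfying (3.16) with $\varepsilon=\mathbf u$. Then*
$$\hat Z_k\approx_\theta\Phi\qquad\text{with}\qquad\theta=O\Big(N^4\gamma\,\mathbf u\log\frac{\log\gamma}{\mathbf u}\Big).$$

For a fixed class, this error is $O(\mathbf u\log(1/\mathbf u))$ at, near, and far from the critical case. It does not conflict with the square-root sensitivity of critical equations recalled in [18, section 7.1]. That sensitivity arises from perturbations that change the row sums by absolute amounts, whereas here the row sums change only by relative amounts.

## 5. Comparisons with existing doubling algorithms

Let $R=B-D\Phi$ and $S=A-C\Psi$, and define
$$M_R=(\beta I-R)(R+\alpha I)^{-1},\qquad M_S=(\alpha I-S)(S+\beta I)^{-1}.$$
Under (1.3) and (3.1), both matrices are positive. By [18, Theorems 2.3, 3.3, and 3.4],
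$$\limsup_{k\to\infty}\|\Phi-X_k\|^{1/2^k}\le r=\rho(M_R)\rho(M_S)\le1.\tag{5.1}$$

Let $\sigma_R$ be the second largest modulus of an eigenvalue of $M_R$, divided by $\rho(M_R)$. Set $\sigma_R=0$ if $m=1$, and define $\sigma_S$ in the same way. Perron's theorem gives $\sigma_R,\sigma_S<1$.

**Theorem 5.1.** *Assume (1.3) and (3.1). Then*
$$\limsup_{k\to\infty}\|\Phi-Z_k\|^{1/2^k}\le r\max\{\sigma_R,\sigma_S\}<r.\tag{5.2}$$

*Proof.* Let $E^{(L)}$ and $X^{(L)}$ be the blocks of exit probabilities for the stack of $L$ layers built from $(P_0,d_0)$. Split layer 1 off a stack of $L+1$ layers. This gives
$$E^{(L+1)}=E^{(L)}M_L,\qquad M_L=(I-Y_0X^{(L)})^{-1}E_0>0.$$
We have $X^{(L)}\to\Phi$, $\Phi\mathbf 1\le\mathbf 1$, and $Y_0\mathbf 1<\mathbf 1$. Therefore
$$M_L\to(I-Y_0\Phi)^{-1}E_0=\frac\alpha\beta M_R,$$
where the equality is [18, (3.15a)] with $k=0$.

Fix $q$ and group the factors $M_L$ into blocks of length $q$. Lemma 2.1(a) and the continuity of $\tau$ give
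$$\limsup_{L\to\infty}\tau(E^{(L)})^{1/L}\le\tau(M_R^q)^{1/q}.$$
Take any $\sigma>\sigma_R$. As $q\to\infty$, the matrix $M_R^q/\rho(M_R)^q$ differs from a fixed positive rank-one matrix by $o(\sigma^q)$. Hence $\tau(M_R^q)=o(\sigma^q)$, and
$$\limsup_{k\to\infty}\Delta(E_k)^{1/2^k}\le\sigma_R.$$

The same argument bounds $\Delta(F_k)$ in terms of $\sigma_S$. Combining these bounds with (3.15) and (5.1) proves (5.2). ∎

The optimal ADDA of [18] minimizes $r$ over the admissible bilinear transformations. Theorem 5.1 improves on $r$ for every admissible choice of parameters, including the optimal one. In the critical case $r=1$, while the factor in (5.2) is less than 1.

If $R$ is singular, a well-chosen shift [10] has the factor $r\sigma_R$, which can be smaller than ours. The advantages of the closure over shifting are that it needs no singularity and that it comes with the entrywise guarantees (3.9) and (4.1).

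## 6. Algorithms without cancellation

ADDA was compared in [18] with the algorithms that arise from bilinear transformations. We now consider arbitrary algorithms and ask whether the subtraction in (2.1) can be avoided.

An *algorithm* is a computation tree in exact real arithmetic, which may depend on $m$, $n$, and the tolerance. Its inputs are the row sums of $W$ and the moduli of the off-diagonal entries. It may use arbitrary real constants, the four arithmetic operations, square roots, and three-way comparisons.

An addition or subtraction $a\pm b$ is said to *cancel*
$$\log_2\frac{|a|+|b|}{|a\pm b|}$$
bits. This number is $0$ if $a=b=0$, and is infinite if nonzero operands give a zero result. Sums and differences of two inputs are charged no bits.

The algorithms that cancel no bits thus include those with "no inaccurate cancellation" in the sense of Demmel, Dumitriu, Holtz, and Koev [5]. For the exact evaluation of polynomials, subtraction is known to give exponential savings [6]. The next theorem concerns the cost of approximation.

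**Theorem 6.1.** *Let $N=m+n\ge3$ and $0<\varepsilon<1$. Suppose that, for every nonsingular $W\in\mathcal W(N^2,1)$, an algorithm returns $\Phi_{11}$ with relative error at most $\varepsilon$. Suppose also that each such run uses at most $n_{\rm op}$ operations and comparisons, and cancels at most $n_{\rm bit}$ bits in total. Then*
$$7n_{\rm op}+2n_{\rm bit}\ge\log_2(1/\varepsilon)-4\log_2N-21.\tag{6.1}$$

*Proof.* We may assume that $n_{\rm op}$ and $n_{\rm bit}$ are finite. Put
$$c=m(n+2),\qquad\nu=\frac{3^{-n_{\rm op}}2^{-n_{\rm bit}}}8,\qquad\mu=\frac{\nu^2}{480c},\qquad s=\frac{\mu^2}{4c}.$$

*Step 1: a family of equations.* For $\zeta$ in the interval $\mathcal I=[-s-\mu,-s+\mu]$, define $W$ as follows.

- All entries of $C$ equal $n+2$.
- The first column of $D$ has all entries equal to $t=c-(n-1)+\zeta$, and the other entries of $D$ equal 1.
- All off-diagonal entries of $A$ and $B$ equal $-1$.
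- All row sums of $W$ equal $s/2$.

This matrix is nonsingular and belongs to $\mathcal W(N^2,1)$. The only input that varies is $t$. At $\zeta=0$ we have $t=(m-1)(n+2)+3$. Because $N\ge3$, this value is at distance at least 1 from zero and from each of the other inputs $1$, $n+2$, and $s/2$.

The iteration $AX^+ +X^+B=C+XDX$, started from zero, increases to $\Phi$ [7]. Here $A\mathbf 1=(c+s/2)\mathbf 1$ and $\mathbf 1^{\mathrm T}B=(c+\zeta+s/2)\mathbf 1^{\mathrm T}$, so every iterate is a multiple of the all-ones matrix. It follows that $m\Phi_{11}=\varphi(c,c+\zeta,s)$. Hence
$$G(\zeta):=2c+\zeta+s-2m(c+\zeta)\Phi_{11}=\sqrt{(\zeta+s)^2+\mu^2}.$$
In particular,
$$G''\ge\frac1{3\mu}\quad\text{on }\mathcal I.\tag{6.2}$$

*Step 2: one path of the tree.* Take $2\cdot3^{n_{\rm op}}+1$ equally spaced points in $\mathcal I$, with spacing $h=\mu\,3^{-n_{\rm op}}$. The runs follow at most $3^{n_{\rm op}}$ different paths. So three of the points, $\zeta_1<\zeta_2<\zeta_3$, follow the same path.

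Regard every value on that path as a function $f(\zeta)$ given by the formulas of the path. We claim that each such function is holomorphic on the disk $|\zeta-\zeta_1|\le\nu$, and that it either vanishes identically or satisfies
$$|f(\zeta)/f(\zeta_1)-1|\le\tfrac14.\tag{6.3}$$

For inputs, constants, and sums or differences of two inputs, the left-hand side of (6.3) is at most $2\nu$, by the separation noted in Step 1. Suppose that the values computed so far have relative deviation at most $\omega\le1/4$. A product, quotient, or square root then has deviation at most $3\omega$. A sum or difference that cancels $b$ bits at $\zeta_1$ has deviation at most $2^b\omega$.

A zero result from nonzero operands would cancel infinitely many bits, unless it is an uncharged difference of inputs. In that case it vanishes identically. The deviation therefore never exceeds $2\nu\,3^{n_{\rm op}}2^{n_{\rm bit}}=1/4$, which proves the claim.

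*Step 3: comparison of curvatures.* Let $f$ be the output, and put
$$\hat G(\zeta)=2c+\zeta+s-2m(c+\zeta)f(\zeta).$$
Since $|f(\zeta_1)|\le2/m$, (6.3) gives $|2m(c+\zeta)f(\zeta)|\le10c$ on the disk. The interval $\mathcal I$ lies within distance $\nu/2$ of $\zeta_1$. Cauchy's estimate yields
$$|\hat G''|\le\frac{80c}{\nu^2}=\frac1{6\mu}\quad\text{on }\mathcal I.$$
By (6.2), the second divided difference of $G-\hat G$ at $\zeta_1,\zeta_2,\zeta_3$ is at least $1/(12\mu)$.

On the other hand, Lemma 2.3(a) gives $m(c+\zeta)\Phi_{11}\le c$. The accuracy of the algorithm therefore implies $|G-\hat G|\le2c\varepsilon$ at the three points. So the same divided difference is at most $4c\varepsilon/h^2$. Hence
$$\varepsilon\ge\frac{h^2}{48c\mu}\ge\frac{81^{-n_{\rm op}}\,4^{-n_{\rm bit}}}{2^{21}c^2}.$$
Since $c\le N^2$, taking logarithms gives (6.1). ∎

In particular, suppose that an iteration performs a bounded number of operations per step, each with bounded cancellation. Then it cannot converge superlinearly uniformly on this class. The lower bound has the correct order in $\varepsilon$.

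**Corollary 6.2.** *Let $0<\varepsilon<1/2$, and let $k$ be the least integer satisfying (3.16) with $\varepsilon/4$ in place of $\varepsilon$. On $\mathcal W(\kappa,\ell)$, the matrix $\Phi$ can be computed with entrywise relative error at most $\varepsilon$*

(a) *in $O(N^3k)$ operations, of which only one cancels more than two bits;*

(b) *in $O(N^3k+\log(1/\varepsilon))$ operations, none of which cancels more than two bits.*

*For fixed $N\ge3$ and the class $\mathcal W(N^2,1)$, the optimal operation count is therefore $\Theta(\log(1/\varepsilon))$ if no operation cancels more than two bits. It is $O(\log\log(1/\varepsilon))$ if one exception is allowed.*

*Proof.* For (a), perform $k$ doubling steps and close once.

For (b), replace (2.1) by Graeffe's root squaring. Start from $(x_0,y_0,s_0)=(p_{21},p_{12},s)$ and set
$$x_{j+1}=x_j^2,\qquad y_{j+1}=y_j^2,\qquad s_{j+1}=s_j(2x_j+2y_j+s_j).$$
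Then $x_{j+1}+y_{j+1}+s_{j+1}=(x_j+y_j+s_j)^2-2x_jy_j$, so each step squares the roots of (2.2). By Lemma 2.3(a),
$$\Big(\frac{x_J}{x_J+y_J+s_J}\Big)^{2^{-J}}\approx_{2^{-J}}\varphi(x_0,y_0,s_0).$$
The left-hand side costs $O(J)$ operations and involves no subtraction. Take $J=\lceil\log_2(4/\varepsilon)\rceil$. The result is then within $\approx_{\varepsilon/2}$ of $\Phi$.

The final assertion follows from Theorem 6.1 with $n_{\rm bit}\le2n_{\rm op}$. ∎

Thus the term $\log(1/\varepsilon)$ cannot be removed without cancellation. ADDA pays it in matrix operations, while the closure confines it to scalar ones.

## 7. Examples

The values below are derived in exact arithmetic. We report no floating point experiments.

*Example 7.1.* Take the critical case of [18, Example 7.1]:
$$A=B=\begin{pmatrix}3&-1\\-1&3\end{pmatrix},\qquad C=D=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\alpha=\beta=3.$$
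All entries of $\Phi$ equal $1/2$.

On the vector $(1,1)^{\mathrm T}$, both $E_k$ and $F_k$ act as multiplication by a number $t_k$. Here $t_0=3/7$ and $t_{k+1}=t_k/(2-t_k)$, so
$$t_k=\frac3{3+2^{k+2}}.$$
On $(1,-1)^{\mathrm T}$, they act as multiplication by $(-1/7)^{2^k}$.

The relative error of $X_k$ is $t_k$, and $\vartheta_k=(1-7^{-2^k}/t_k)^{-1}$. The enclosure (3.9) has relative width $t_k(\vartheta_k^5-\vartheta_k^{-5})$.

| $k$ | Relative error of ADDA | Relative width of (3.9) |
|---|---|---|
| 3 | $8.6\cdot10^{-2}$ | $1.7\cdot10^{-6}$ |
| 4 | $4.5\cdot10^{-2}$ | $3.0\cdot10^{-13}$ |
| 5 | $2.3\cdot10^{-2}$ | $9.1\cdot10^{-27}$ |

ADDA needs 53 steps to reach $10^{-16}$. The enclosure certifies that accuracy at $k=5$.

*Example 7.2.* Let $m=n=1$. Then $\vartheta_0=1$, and $Z_0=\Phi$ for every irreducible $W$, singular or not. When $W$ is singular, for instance, we have $E_0=1-Y_0$, $F_0=1-X_0$, and $s=0$. Formula (3.7) becomes
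$$Z_0=X_0+F_0\min\Big\{1,\frac{X_0E_0}{Y_0F_0}\Big\}=\min\Big\{1,\frac{X_0}{Y_0}\Big\}.$$
The corner at $X_0=Y_0$ is the critical case. The proof of Theorem 6.1 uses the sharp curvature that this corner leaves in nearby nonsingular equations.

## 8. Concluding remarks

For an irreducible MARE with a triplet representation, the error of ADDA approaches a rank-one matrix, entry by entry, at a doubly exponential rate. A two-state chain determines that matrix. Adding it to the iterate gives a method that converges quadratically through the critical case, retains entrywise accuracy, and supplies its own error bounds. Its one dangerous subtraction is harmless to accuracy, and Theorem 6.1 shows that some cancellation is necessary for its operation count.

Three limitations remain. The a priori constant $\gamma$ grows exponentially with the path length $\ell$, although the computable bound (3.9) does not depend on that estimate. We have not determined whether the factor $\log(1/\mathbf u)$ in Corollary 4.2 can be removed. Finally, when $W$ is reducible or nearly so, several slow modes can persist in $E_k$ and $F_k$. A closure with more than two states would then be needed, and we do not have an analogue of Theorem 3.2 for it.
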